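# Lower Bounds for Critically Regular Reformulations

Claude

*Autonomous unpublished manuscript*

**Abstract:** The critical regularity condition of Minchenko and Leschov guarantees the strong second-order necessary optimality condition. We ask when it can be achieved by rewriting the constraints locally, using auxiliary variables that obey a Lipschitz bound at the reference point. For a convex semialgebraic body in $R^m$, $m\ge4$, and almost every linear objective, $\lfloor (m-1)^2/4\rfloor$ such variables suffice. In the worst case this number is necessary for strictly complementary $C^2$ reformulations, and $\lfloor (m-2)^2/4\rfloor$ is necessary for arbitrary $C^2$ ones. For an explicit nonconvex problem in $R^4$ no finite number suffices.

**Key words:** Nonlinear programming, Necessary optimality conditions, Constant rank, Extended formulations.

## 1 Introduction

Second-order necessary conditions that hold for every Lagrange multiplier are usually derived from a constant rank assumption [1, 2, 11, 12]. Such an assumption concerns the functions that describe the feasible set. When it fails, one may try to restore it by choosing other functions or by adding variables. To know how far these optimality conditions reach, one must know when this is possible and how many variables it costs.

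We consider the problem (*NLP*):

$$f(y)\to\inf,\qquad y\in C=\{y\in R^m\mid h_i(y)\le0,\ i\in I,\quad h_i(y)=0,\ i\in I_0\},$$

with finite index sets and smooth data. For $y\in C$, let $I(y)$ be the set of active inequalities. Let $\Lambda(y)$ be the set of Kuhn–Tucker multipliers of the Lagrange function $L(y,\lambda)=f(y)+\langle\lambda,h(y)\rangle$. The linearized cone and the critical cone are

$$\Gamma_C(y)=\{\bar y\mid \langle\nabla h_i(y),\bar y\rangle\le0,\ i\in I(y),\quad \langle\nabla h_i(y),\bar y\rangle=0,\ i\in I_0\},$$

$$D_C(y)=\{\bar y\in\Gamma_C(y)\mid\langle\nabla f(y),\bar y\rangle\le0\}.$$

As in [11], put

$$I_D(y)=\{i\in I(y)\mid \langle\nabla h_i(y),\bar y\rangle=0\ \ \forall\bar y\in D_C(y)\},\qquad I_\#(y)=I(y)\setminus I_D(y).$$

We write $T_C(y)$ for the Bouligand tangent cone and $|\cdot|$ for the Euclidean and operator norms. A convex body is a compact convex set with nonempty interior.

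## 2 Problem Formulation

**Definition 1** [11]. Let $y^0\in C$ and $\Lambda(y^0)\ne\varnothing$.

1) The strong second-order necessary condition (SSONC) means that $\langle\bar y,\nabla^2_{yy}L(y^0,\lambda)\bar y\rangle\ge0$ for all $\lambda\in\Lambda(y^0)$ and $\bar y\in D_C(y^0)$.

2) The critical regularity condition (CRC) means that the family $\{\nabla h_i(y),\ i\in I_0\cup I_D(y^0)\}$ has constant rank for $y$ near $y^0$.

Minchenko and Leschov [11] proved that CRC implies SSONC at a local minimizer of a problem with $C^2$ data. Their theorem covers the earlier results under the constant rank and relaxed constant rank qualifications, CRCQ and RCRCQ [1, 12]. Since CRC involves $f$ only through $\nabla f(y^0)$, it is enough to study it for linear objectives.

**Definition 2.** Let $C\subset R^m$ be closed and $y^0\in C$. A $C^\nu$ *formulation* of $C$ at $y^0$ with $e$ auxiliary variables is a finite system of $C^\nu$ equalities and inequalities, defined near a point $p^0=(y^0,\xi^0)\in R^m\times R^e$, whose solution set $C'$ has two properties:

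(i) $y\in C$ for all $(y,\xi)\in C'$ near $p^0$;

(ii) there is a constant $\ell$ such that every $y\in C$ near $y^0$ admits $\xi$ with $(y,\xi)\in C'$ and $|\xi-\xi^0|\le \ell|y-y^0|$.

The formulation is *critically regular* for $f$ if CRC holds at $p^0$ in the problem of minimizing $f(y)$ on $C'$. It is then *strictly complementary* if $I_\#(p^0)=\varnothing$.

Properties (i) and (ii) make local optimality of $y^0$ equivalent to that of $p^0$. Property (ii) is known as inner calmness [3]. Some such requirement is needed, since otherwise $p^0$ could be an isolated copy of $y^0$. Passing to convergent subsequences of difference quotients, we see that the projection $\pi(y,\xi)=y$ satisfies

$$D\pi(p^0)\,T_{C'}(p^0)=T_C(y^0).\tag{1}$$

Earlier reduction theorems assume a rank condition and produce a description satisfying the Mangasarian–Fromovitz condition; see Lu [10] and Andreani, Haeser, da Rosa and Silveira [2]. The latter paper also proves SSONC under a qualification weaker than RCRCQ. These qualifications imply that the tangent cone equals the linearized cone. By (1), no formulation can satisfy them when $T_C(y^0)$ is not polyhedral. A similar tangent cone obstruction for lifts to manifolds was found by Levin, Kileel and Boumal [9]. This obstruction does not apply to CRC, which allows nonpolyhedral tangent cones.

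The aim of this paper is to find the obstructions that do apply to CRC. For convex semialgebraic bodies and almost every linear objective, Theorem 1 constructs a critically regular formulation. Theorem 2 shows that its number of variables is optimal in the worst case among strictly complementary $C^2$ formulations, and nearly optimal among all $C^2$ formulations. Theorem 3 gives a nonconvex problem with no critically regular formulation.

The examples develop Whitney's observation [18] that a singular set need not be smoothly trivial along a stratum, because its tangent cones may vary. Algebraic geometry was used to exclude extended formulations of another kind, the semidefinite ones, by Scheiderer [16].

## 3 Problem Solution

Throughout, $f$ is smooth, and we use smooth local coordinates $(s,u)\in R^k\times R^r$, centred at $y^0$, in which

$$T_C(y^0)\cap\ker Df(y^0)=R^k\times\{0\}.\tag{2}$$

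When the left side of (2) is a subspace, we call its dimension $k$ the *critical dimension*.

**Lemma 1.** Assume (2). Consider a critically regular $C^\nu$ formulation, $\nu\ge1$, with constraints $g_i$, and write $I_\#=I_\#(p^0)$. There are $C^\nu$ coordinates $(\sigma,w)$ centred at $p^0$ and a set $C_0\ni0$ with the following properties, where $\pi=(S,U)$, $F=f\circ\pi$ and $K_0=T_{C_0}(0)$.

(a) Locally $C'=\{(\sigma,w)\mid w\in C_0,\ g_i(\sigma,w)\le0,\ i\in I_\#\}$. Some vector $\sigma^0$ satisfies $D_\sigma g_i(0)\sigma^0<0$ for all $i\in I_\#$.

(b) There is $\gamma>0$ such that $DF(0)(\sigma,w)\ge\gamma|w|$ for all $\sigma$ and all $w\in K_0$.

(c) $D_\sigma U(0)=0$, and $D_\sigma S(0)$ maps the cone $\{\sigma\mid D_\sigma g_i(0)\sigma\le0,\ i\in I_\#\}$ onto $R^k$.

**Proof.** Write $I_D=I_D(p^0)$. By Lemmas 2–4 of [11], there is a multiplier $\lambda$ that is positive on $I_D$ and zero on the other inequalities. There is also a critical direction on which $Dg_i(p^0)$ is negative for every $i\in I_\#$.

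Take for $w$ a maximal subfamily of $\{g_i,\ i\in I_0\cup I_D\}$ with independent gradients at $p^0$, and complete it to a coordinate system. By the constant rank assumption, all functions of this family depend only on $w$. Let $C_0$ be the set defined by these constraints. Critical directions have $w=0$, so (a) follows.

The equality $DF(0)=-\sum\lambda_iDg_i(0)$ gives $D_\sigma F(0)=0$. For $w\in K_0$, the numbers $D_wg_i(0)w$ vanish for $i\in I_0$ and are nonpositive for $i\in I_D$. Hence $D_wF(0)w\ge0$. Equality forces all these numbers to vanish, and then $w=0$. Since $K_0$ is a closed cone, (b) follows.

If $D_\sigma g_i(0)\sigma<0$ for all $i\in I_\#$, then $(t\sigma,0)\in C'$ for small $t>0$. By (1) and (2), $D_\sigma U(0)\sigma=0$. These $\sigma$ form a nonempty open set, so $D_\sigma U(0)=0$. Finally, by (1) each vector $(s,0)$ is the image of some $(\sigma,w)\in T_{C'}(0)$, and (b) forces $w=0$. This proves (c). □

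We first establish the upper bound. We use the following facts from [4].

- First-order formulas in semialgebraic data define semialgebraic sets, and choices from such sets can be made semialgebraically.
- A semialgebraic function on an open set is analytic on an open dense semialgebraic subset.
- A semialgebraic subset of a semialgebraic manifold is nowhere dense if and only if it has empty interior, and if and only if it has measure zero.

We also use the Puiseux theorem with parameters [15]. If $X$ is a bounded semialgebraic map on $\Omega\times(0,t_0)$, with $\Omega$ open and nonempty, then there are $s^1\in\Omega$ and an integer $N\ge1$ such that $X(s,\tau^N)$, $\tau>0$, extends analytically to a neighbourhood of $(s^1,0)$.

The proof of the next lemma follows the wing method of stratification theory; compare [17] and the trivializations of [14].

**Lemma 2.** Let $\varphi(s,x)$ be a Lipschitz semialgebraic function near the origin of $R^k\times R^n$, with $\kappa|x|\le\varphi(s,x)\le\kappa'|x|$ for some $\kappa,\kappa'>0$. For every $s^0$ in an open dense semialgebraic subset of a ball about $0$, there is $t\in(0,1]$ with the following property. Whenever $|s-s^0|\le t$, $|x|\le t$ and $\alpha\in R^k$, $|\alpha|\le1$, some matrix $B\in R^{n\times k}$ satisfies

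$$|B|\le\frac{|x|}t,\qquad \varphi(s+d,x+Bd)\le\varphi(s,x)\Big(1+\langle\alpha,d\rangle+\frac{|d|^2}t\Big)\quad\text{for all }|d|\le t.\tag{3}$$

**Proof.** The cases $k=0$ and $n=0$ are trivial. Restrict $s$ to a small ball and $t$ to a small interval $(0,t_0)$, $t_0\le 1$, so that all expressions are defined. Call $t$ admissible for $s$ if (3) can be satisfied for all $|x|\le t$ and $|\alpha|\le1$. A smaller positive number is then admissible too.

Let $t^*(s)$ be the supremum of the admissible numbers, or $0$ if there are none. This function is semialgebraic, hence continuous on an open dense semialgebraic set. It therefore suffices to show that it cannot vanish on an open ball.

Suppose that it does. For $s$ in this ball and $t\in(0,t_0)$, choose semialgebraically a vector $x(s,t)$, $|x(s,t)|\le t$, for which (3) cannot be satisfied for some $\alpha$. This vector is nonzero, since $B=0$ works for $x=0$.

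Apply the Puiseux theorem to the pair $x(s,t)$, $\varphi(s,x(s,t))$. After moving $s^1$ slightly, we have

$$\varphi(s,x(s,\tau^N))=\tau^j\Psi(s,\tau),$$

where $j\ge1$, $\Psi$ is analytic and $\Psi(s^1,0)>0$. Replace $\tau$ by the analytic coordinate $\vartheta=\tau\Psi^{1/j}$. Since $|x|\le\vartheta^j/\kappa$, the analytic map $x$ is divisible by $\vartheta^j$. Thus

$$x=\vartheta^jX(s,\vartheta),\qquad \varphi(s,\vartheta^jX(s,\vartheta))=\vartheta^j\quad(\vartheta>0),$$

with $X$ analytic near $(s^1,0)$.

For $|\alpha|\le1$ and small $\vartheta>0$, define on a fixed small ball of vectors $d$

$$\chi(d)=\vartheta^j(1+\langle\alpha,d\rangle)\,X\big(s^1+d,\ \vartheta(1+\langle\alpha,d\rangle)^{1/j}\big).$$

Then $\varphi(s^1+d,\chi(d))=\vartheta^j(1+\langle\alpha,d\rangle)$. The first and second derivatives of $\chi$ are $O(\vartheta^j)$, uniformly in $\alpha$ and $d$. Also $\vartheta^j\le\kappa'|\chi(0)|$.

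Put $B=D\chi(0)$. Taylor's formula and the Lipschitz property give a constant $c_1$, independent of $\vartheta$ and $\alpha$, such that

$$|B|\le c_1|\chi(0)|,\qquad\varphi(s^1+d,\chi(0)+Bd)\le\vartheta^j(1+\langle\alpha,d\rangle+c_1|d|^2).$$

Hence, for small $t$, condition (3) can be satisfied at $x(s^1,t)$ for every $\alpha$. This contradicts the choice of $x(s^1,t)$. □

**Theorem 1.** Let $C\subset R^m$ be a convex semialgebraic body. For all $c$ in an open set of full measure, the function $f=\langle c,\cdot\rangle$ has a unique minimizer $y^0$ on $C$, with a critical dimension $k\le m-1$. At this point $C$ has a critically regular, strictly complementary $C^\infty$ formulation with $k(m-k-1)$ auxiliary variables.

**Proof.** We begin with the generic active manifold of Bolte, Daniilidis and Lewis [5], and derive it in the form needed here.

Outside a closed nowhere dense semialgebraic set, the concave function $c\mapsto\min_C\langle c,\cdot\rangle$ is analytic and its Hessian has locally constant rank. Its gradient $y(c)$ is then the unique minimizer. Fix such a vector $c^0\ne0$ and let $k$ be this rank. It suffices to treat an open subset of full measure in a neighbourhood of $c^0$.

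Near $c^0$, the map $y(\cdot)$ is a submersion onto a $k$-dimensional analytic semialgebraic manifold $M\subset\partial C$. Each $c$ is orthogonal to $M$ at $y(c)$, so $n=m-k-1\ge0$.

Choose affine coordinates $(s,x,z)\in R^k\times R^n\times R$ centred at $y(c^0)$ so that $c^0=(0,0,1)$, the tangent space of $M$ is the $s$-space, and the positive $z$-axis meets the interior of $C$. Locally, $C$ is the epigraph of a Lipschitz convex function and $M$ is a graph $(x,z)=\mu(s)$. Replace $(x,z)$ by $u=(x,z)-\mu(s)$, keeping the letters $x,z$ for its components. Then locally

$$C=\{z\ge\varphi(s,x)\},\qquad\varphi(s,0)=0,$$

where $\varphi$ is Lipschitz and semialgebraic.

Write $c=(c_s,c_u)$, $c_u=(c_x,c_z)$, and let $s(c)$ be the $s$-coordinate of $y(c)$. Orthogonality gives $c_s=-D\mu(s(c))^Tc_u$. Thus $c\mapsto(s(c),c_u)$ has a smooth left inverse and is a local diffeomorphism. Consequently there is $\kappa>0$ such that, for every small $s$ and every $|c_x|\le\kappa$, the point $(s,0)$ minimizes a linear objective with $c_u=(c_x,1)$. Comparing it with the point $(s,x,\varphi(s,x))$ gives $\varphi(s,x)+\langle c_x,x\rangle\ge0$. Therefore $\varphi(s,x)\ge\kappa|x|$.

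Now take $c$ near $c^0$ such that $s(c)$ belongs to the set provided by Lemma 2. These vectors form an open subset of full measure in the neighbourhood. Translate $s$ so that $s(c)=0$. Then

$$Df(0)(s,x,z)=\langle c_x,x\rangle+c_zz,\qquad \sum_i|(c_x)_i|<\kappa c_z,$$

and (2) holds.

Take $t$ from Lemma 2 and put $\omega(s)=1+2|s|^2/t$. The auxiliary variable is a matrix $B\in R^{n\times k}$, with reference value $0$. Define

$$w=(a,\rho,B),\qquad a=x-Bs,\qquad\rho=z/\omega(s).$$

Then $(s,w)$ is a smooth coordinate system. Consider the pointed polyhedral cone

$$Q=\{w\mid\rho\ge0,\ \ |a_i|\le\rho/\kappa,\ \ |B_{il}|\le2\rho/(\kappa t)\ \text{ for all }i,l\}$$

and, for a small $\rho_0>0$, the closed set

$$C_0=\{w\in Q\mid\rho\le\rho_0,\ \ \varphi(s',a+Bs')\le\rho\,\omega(s')\ \text{ for all }|s'|\le t/4\}.$$

Every closed subset of a Euclidean space is the zero set of a $C^\infty$ function. Let $H$ be such a function for $C_0$. Our system consists of the equation $H(w)=0$ and the linear inequalities defining $Q$.

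Property (i) follows by taking $s'=s$. To prove (ii), let $(s,x,z)\in C$ be near $0$. For $|s|\le t/4$ we have $\omega(s)\le2$, and $\alpha=\nabla\omega(s)/\omega(s)$ satisfies $|\alpha|\le1$. Choose $B$ as in (3). Since

$$\frac{\omega(s+d)}{\omega(s)}=1+\langle\alpha,d\rangle+\frac{2|d|^2}{t\,\omega(s)}\ge1+\langle\alpha,d\rangle+\frac{|d|^2}t,$$

the choice $d=s'-s$ gives $\varphi(s',a+Bs')\le\rho\,\omega(s')$ for $|s'|\le t/4$. At $s'=0$ this yields $\kappa|a|\le\rho$. Moreover,

$$|B|\le|x|/t\le z/(\kappa t)\le2\rho/(\kappa t).$$

Hence $w\in C_0$, and (ii) holds.

All constraints depend only on $w$, and the gradients of the linear ones span the $w$-space. Their total rank is therefore constant. The differential of the objective at $0$ is $\langle c_x,a\rangle+c_z\rho$. It is positive on $Q\setminus\{0\}$, so it lies in the interior of the dual cone. Thus there is a multiplier that is positive on all the inequalities. This proves CRC and strict complementarity. □

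We turn to the lower bounds. Suppose that locally $C$ is given by finitely many inequalities $h_j(s,u)\le0$, where each $h_j$ is continuous and positively homogeneous of degree one in $u$.

**Definition 3.** A vector $v\ne0$ with all $h_j(0,v)\le0$ is a *corner of order $q$* if exactly $q$ of these values vanish, the corresponding functions form a map $h$ of class $C^1$ near $(0,v)$, and $A=D_uh(0,v)$ has rank $q$. The *triple* of the corner is $(v,A,G)$, where $G=D_sh(0,v)\in R^{q\times k}$.

The matrix $G$ records how the corner moves with $s$. The next lemma shows that the auxiliary variables must store this information.

**Lemma 3.** In this setting assume (2) with $k\ge1$, and let $V$ be a bounded set of corners. Suppose that there is a critically regular $C^2$ formulation with $e$ auxiliary variables. Then there is a finite family of affine maps $\Theta:R^r\times R^e\to R^{r\times k}$ such that the triple of every $v\in V$ satisfies

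$$G=A\,\Theta(v,\zeta)\tag{4}$$

for some $\Theta$ in the family and some $\zeta\in R^e$. If the formulation is strictly complementary, one map suffices.

**Proof.** Use the coordinates of Lemma 1. For $J\subset I_\#$ put

$$N_J=\{\delta\mid D_\sigma g_i(0)\delta=0,\ i\in J\}.$$

Call $J$ full if $D_\sigma S(0)N_J=R^k$. For each full $J$, fix a linear right inverse $R_J:R^k\to N_J$ of $D_\sigma S(0)$. Fix $\bar s\in R^k$ outside the finitely many proper subspaces $D_\sigma S(0)N_J$ with $J$ not full. A number $\varepsilon>0$, independent of $v$, will be chosen below.

Let $v\in V$. By the implicit function theorem there is a continuous map $v(s)$ with $v(0)=v$ and $h(s,v(s))=0$. The other inequalities remain strict. Hence, for small $t>0$,

$$y_t=(t\bar s,\ t\varepsilon\, v(t\bar s))\in C,\qquad h(y_t)=0.$$

By (ii), these points have preimages $p_t\in C'$ with $p_t=O(t)$. Pass to a sequence $t\downarrow0$ along which $p_t/t\to p=(\sigma,w)$ and the set $J=\{i\in I_\#\mid g_i(p_t)=0\}$ is constant. Then

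$$D\pi(0)p=(\bar s,\varepsilon v),\qquad w\in K_0,\qquad Dg_i(0)p=0\quad(i\in J).$$

Lemma 1(b) gives $\gamma|w|\le\varepsilon Df(0)(0,v)$, so $w=O(\varepsilon)$. It follows that $D_\sigma g_i(0)\sigma=O(\varepsilon)$ for $i\in J$. Therefore $\operatorname{dist}(\sigma,N_J)=O(\varepsilon)$, and

$$\operatorname{dist}(\bar s,\ D_\sigma S(0)N_J)=O(\varepsilon).$$

The constants are independent of $v\in V$ and $J$. We fix $\varepsilon$ so small that $J$ must be full.

Let $\delta\in N_J$, $\eta>0$ and $\delta'=\delta+\eta\sigma^0$. For small $t$ we have $D_\sigma g_i(p_t)\delta'<0$ for all $i\in J$. Thus a short segment from $p_t$ in the direction $(\delta',0)$ lies in $C'$. On this segment $h\circ\pi\le0$, with equality at $p_t$. Consequently, componentwise,

$$D_sh(y_t)D_\sigma S(p_t)\delta'+D_uh(y_t)D_\sigma U(p_t)\delta'\le0.\tag{5}$$

Homogeneity gives $D_sh(y_t)=t\varepsilon G+o(t)$ and $D_uh(y_t)\to A$. By Lemma 1(c),

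$$D_\sigma U(p_t)\delta'=t\,D^2U(0)[p,(\delta',0)]+o(t).$$

Divide (5) by $t$, let $t\to0$, and then let $\eta\to0$. Applying the result to both $\delta$ and $-\delta$, we obtain

$$\varepsilon G\,D_\sigma S(0)\delta+A\,D^2U(0)[p,(\delta,0)]=0,\qquad\delta\in N_J.$$

Fix a linear right inverse $E$ of $D\pi(0)$ and an isomorphism $Z:R^e\to\ker D\pi(0)$. Then $p=E(\bar s,\varepsilon v)+Z\zeta$ for some $\zeta$. Equation (4) holds for the affine map $\Theta_J$ defined by

$$\Theta_J(v,\zeta)d=-\varepsilon^{-1}D^2U(0)\big[E(\bar s,\varepsilon v)+Z\zeta,\ (R_Jd,0)\big],\qquad d\in R^k.$$

Under strict complementarity only $J=\varnothing$ occurs. □

Fix positive integers $q,r,k$ and an integer $P>rk(r+qk)$. Call a collection of triples $(v_i,A_i,G_i)$, $i=1,\dots,P$, *exceptional* if all of them satisfy (4) with one affine map $\Theta$ and suitable vectors $\zeta_i\in R^{qk-1}$. This covers every $e<qk$, since $\Theta$ may ignore some coordinates.

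**Lemma 4.** The exceptional collections form a semialgebraic set. For fixed $v_i$ and $A_i$, the corresponding tuples $(G_1,\dots,G_P)$ have measure zero in $R^{Pqk}$.

**Proof.** The set is the projection of an algebraic set. For fixed $v_i$ and $A_i$, the tuples are the values of a polynomial map of $\Theta,\zeta_1,\dots,\zeta_P$. The number of its arguments is $rk(r+qk)+P(qk-1)<Pqk$. □

**Theorem 2.** Let $k\ge1$ and $m\ge k+3$. For each of (a) and (b) there are a convex semialgebraic body $C\subset R^m$ and a nonempty open set of linear objectives with the following property. Each of these objectives has a unique minimizer, of critical dimension $k$, and at this minimizer:

(a) every critically regular, strictly complementary $C^2$ formulation has at least $k(m-k-1)$ auxiliary variables;

(b) every critically regular $C^2$ formulation has at least $k(m-k-2)$ auxiliary variables.

In case (a), $C$ is given by convex inequalities of degree at most two that satisfy the Slater condition, and SSONC holds for this description.

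**Proof.** (a) Put $q=m-k-1\ge2$, $r=q+1$ and $u=(x,z)\in R^q\times R$. Choose distinct unit vectors $x_1,\dots,x_P\in R^q$ with $0$ in the interior of their convex hull. For each $i$, choose a basis $b_{i1},\dots,b_{iq}$ of $R^q$ in the hyperplane $\langle\cdot,x_i\rangle=1$. Take it so close to $x_i$ that

$$\langle b_{ij},x_{i'}\rangle<1\quad(i'\ne i),\qquad 0\in\operatorname{int}\operatorname{conv}\{b_{ij}\}.$$

Let $b=(b_{ij})$ vary in a small open ball, and define $x_i(b)$ by the equations $\langle b_{ij},x\rangle=1$, $j=1,\dots,q$. The displayed properties persist.

For matrices $B_{ij}\in R^{q\times k}$ consider

$$h_{ij}(s,x,z)=\langle b_{ij}+B_{ij}s,x\rangle-z.$$

Each $v_i=(x_i(b),1)$ is a corner of order $q$. The rows of $A_i$ are $(b_{ij}^T,-1)$, and the rows of $G_i$ are $x_i(b)^TB_{ij}$. For fixed $b$, the map $B=(B_{ij})\mapsto(G_i)$ is linear and surjective. By Lemma 4 and Fubini's theorem, the pairs $(b,B)$ giving exceptional collections form a semialgebraic null set. Fix a pair outside its closure, with all $|B_{ij}|\le1$, and put

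$$C=\{(s,x,z)\mid\langle b_{ij}+B_{ij}s,x\rangle+|s|^2+|x|^2\le z\le1\ \text{ for all }i,j\}.$$

The quadratic functions are strongly convex in $(s,x)$, and $(0,0,1/2)$ is a Slater point. Thus $C$ is a convex body.

For $c$ near $(0,0,1)$ put $s^0=-c_s/(2c_z)$ and $y^0=(s^0,0,|s^0|^2)$. Use the coordinates $s-s^0$, $x$ and $z'=z-|s|^2-|x|^2$. Near $y^0$, the set $C$ is given by the functions $h_{ij}$ with $b_{ij}$ replaced by $b_{ij}+B_{ij}s^0$. For small $s^0$ their collection of triples is still not exceptional. Also $z'\ge\kappa|x|$ on $C$ near $y^0$, with a fixed $\kappa>0$.

Up to a constant, the objective equals

$$c_z\big(|s-s^0|^2+|x|^2\big)+\langle c_x,x\rangle+c_zz'.$$

When $|c_x|<\kappa c_z$, condition (2) holds and $y^0$ is a strict local minimizer. By convexity it is the unique global one. A strictly complementary, critically regular formulation with $e<qk$ would make the collection exceptional, by Lemma 3. This proves the bound.

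By the Slater condition and (2), $D_C(y^0)$ is the tangent space of $M=\{x=0,\ z=|s|^2\}$. All active constraints vanish on $M$, so $L(\cdot,\lambda)=f$ on $M$ for every multiplier. Since $\nabla_yL(y^0,\lambda)=0$, the Hessian form of $L$ on a critical direction with $s$-component $d$ is $2c_z|d|^2$. Hence SSONC holds.

(b) Now Lemma 3 allows any finite number of maps, so we use infinitely many corners. Put $q=m-k-2\ge1$, $r=q+2$ and $u=(x,z)\in R^2\times R^q$. Write $x=|x|(\cos\theta,\sin\theta)$. For scalar trigonometric polynomials $a_j$ and $R^k$-valued ones $\beta_j$, set

$$\psi_j(s,x)=|x|\big(a_j(\theta)+\langle\beta_j(\theta),s\rangle\big),\qquad h_j=\psi_j(s,x)-z_j,\qquad j=1,\dots,q.$$

Every $v(\theta)=(\cos\theta,\sin\theta,a(\theta))$ is a corner of order $q$. The vector $v(\theta)$ and the matrix $A(\theta)$ depend polynomially on $\cos\theta$, $\sin\theta$, $a(\theta)$ and $a'(\theta)$. The rows of $G(\theta)$ are the vectors $\beta_j(\theta)$.

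Regard $P$ points of the circle, together with the values of $a,a',\beta$ at them, as free data. By Lemma 4, the data giving exceptional collections are nowhere dense. Start from $P$ distinct points with $a_j=1$, $a_j'=0$, $\beta_j=0$, and perturb these data slightly to leave the closure of the exceptional set. Trigonometric Hermite interpolation of fixed degree realizes the perturbed data, at angles $\theta_1,\dots,\theta_P$, by polynomials $a_j,\beta_j$ as close to $1,0$ in the $C^2$ norm as we wish.

We may therefore assume that, for $|s|\le1$, the function $\varrho=a_j+\langle\beta_j,s\rangle$ satisfies $\varrho\ge1/2$ and $\varrho+\varrho''>0$. Then $\psi_j(s,\cdot)$ is convex. We may also assume that $\chi_j(x)=|x|\beta_j(\theta)$ is $1$-Lipschitz. It follows that

$$\psi_j(s+d,x+l)+\psi_j(s-d,x-l)-2\psi_j(s,x)\ge\langle\chi_j(x+l)-\chi_j(x-l),d\rangle\ge-2|d||l|.$$

Thus $\psi_j+|s|^2+|x|^2$ is convex for $|s|\le1$, and

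$$C=\{(s,x,z)\mid|s|\le1,\ \ \psi_j(s,x)+|s|^2+|x|^2\le z_j\le1,\ \ j=1,\dots,q\}$$

is a convex semialgebraic body.

Take $c$ near the coefficient vector of $\sum z_j$. Put $\bar c=\sum_jc_{z_j}$, $s^0=-c_s/(2\bar c)$ and $z_j'=z_j-|s|^2-|x|^2$. On $C$ we have $z_j'\ge|x|/2$, and up to a constant the objective is

$$\bar c\big(|s-s^0|^2+|x|^2\big)+\langle c_x,x\rangle+\langle c_z,z'\rangle.$$

The unique minimizer is therefore $s=s^0$, $x=0$, $z'=0$, and (2) holds. Centring the coordinates replaces $a_j$ by $a_j+\langle\beta_j,s^0\rangle$. For small $s^0$, the data at $\theta_1,\dots,\theta_P$ remain outside the closure of the exceptional set.

Suppose that a critically regular formulation has $e<qk$. By Lemma 3, one map $\Theta$ makes (4) solvable for infinitely many $\theta\in[0,2\pi)$. For this map, (4) is a linear system in $\zeta$ whose coefficients are trigonometric polynomials. The ranks of its matrix and of its augmented matrix are constant outside a finite set of angles. Hence the system is solvable for all but finitely many $\theta$. The data at $\theta_1,\dots,\theta_P$ are then a limit of exceptional data, a contradiction. □

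Without convexity, no number of auxiliary variables need be enough. For $u=(x_1,x_2,\rho)$ put

$$\Phi_s(u)=x_2^2\rho-x_1(x_1-\rho)\big(x_1-(2+s)\rho\big).$$

For $|s|\le1/2$, the equation $\Phi_s=0$ defines a nonsingular complex projective cubic $\mathcal E_s$. This is Legendre's family of elliptic curves. Its $j$-invariant is a nonconstant rational function of $s$, so each isomorphism class occurs for only finitely many $s$ [8, IV.4].

**Lemma 5.** A compact connected Riemann surface $Y$ admits nonconstant holomorphic maps to only countably many elliptic curves, up to isomorphism.

**Proof.** This is classical, and we recall the argument. A nonconstant map $g:Y\to\mathcal E$ induces an injection on first cohomology that respects the Hodge decomposition [7]. Let $H=g^*H^1(\mathcal E,\mathbb Z)$. Then $g^*H^{1,0}(\mathcal E)=(H\otimes\mathbb C)\cap H^{1,0}(Y)$. Thus $H$ determines the period lattice of $\mathcal E$ up to a scalar factor. The group $H^1(Y,\mathbb Z)$ has only countably many subgroups. □

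**Theorem 3.** Let $C$ be the compact set of points $(s,x_1,x_2,z)\in R^4$ such that, with $\rho=z-s^2$,

$$\Phi_s(x_1,x_2,\rho)=0,\quad0\le x_1\le\rho,\quad-\rho\le x_2\le\rho,\quad\rho\le1,\quad-\tfrac12\le s\le\tfrac12.$$

For every $c$ near $(0,0,0,1)$, the function $\langle c,\cdot\rangle$ has a unique minimizer $y^0$ on $C$, the set $\Lambda(y^0)$ is nonempty, and SSONC holds. However, $C$ has no critically regular $C^1$ formulation at $y^0$ with any finite number of auxiliary variables.

**Proof.** In the coordinates $(s,u)$ the objective is $c_ss+c_zs^2+\langle c_x,x\rangle+c_z\rho$. Its $u$-part is positive on the nonzero vectors of the cone $0\le x_1\le\rho$, $|x_2|\le\rho$. Hence the unique minimizer is $s=s^0=-c_s/(2c_z)$, $u=0$, and (2) holds with $k=1$. We leave the coordinate $s$ uncentred.

There is a multiplier that is positive on the four inequalities of this cone. So the critical cone is the tangent line of the curve $u=0$. All active constraints vanish on this curve, and SSONC follows as in Theorem 2(a).

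Suppose that a critically regular $C^1$ formulation exists. Apply Lemma 1, let $\Sigma$ be the space of the variable $\sigma$, and put $W(\sigma)=D_wU(\sigma,0)$. Let $K\subset R^3$ be the cone over the oval

$$\{(x_1,x_2,1)\mid\Phi_{s^0}(x_1,x_2,1)=0,\ \ 0\le x_1\le1\}.$$

On this oval $x_2^2\le5/8$, so $\{0\}\times K\subset T_C(y^0)$. By (1) and Lemma 1(c),

$$K\subset W(0)K_0.\tag{6}$$

The cone $K$ spans $R^3$, while $D_\sigma S(0)\ne0$ and $D_\sigma U(0)=0$. Therefore $D\pi(0)(\Sigma\times K_0)$ spans $R^4$. By continuity, so does $D\pi(\sigma,0)(\Sigma\times K_0)$ for small $\sigma$.

Let $O$ be the open set of small $\sigma$ with $g_i(\sigma,0)<0$ for all $i\in I_\#$. By Lemma 1(a), its closure contains $0$. For $\sigma\in O$, the set $C'$ coincides near $(\sigma,0)$ with $\Sigma\times C_0$. Hence $T_C(\pi(\sigma,0))$ contains $D\pi(\sigma,0)(\Sigma\times K_0)$ and spans $R^4$.

At a point of $C$ with $u\ne0$ we have $\nabla_u\Phi_s(u)\ne0$, so the tangent cone there lies in a hyperplane. We conclude that $U(\sigma,0)=0$ for $\sigma\in O$.

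For $\sigma\in O$ and small $w\in C_0$, property (i) gives $\Phi_{S(\sigma,w)}(U(\sigma,w))=0$. Since $\Phi_s$ is homogeneous, passing to tangent vectors yields

$$\Phi_{S(\sigma,0)}\big(W(\sigma)w\big)=0,\qquad w\in K_0.$$

This is a polynomial identity in $w$. It therefore holds on the complex Zariski closure $X$ of $K_0$, which does not depend on $\sigma$.

The oval is infinite and $X$ has finitely many irreducible components. By (6), one component contains points $w',w''$ for which $W(0)w'$ and $W(0)w''$ are linearly independent. Any two points of an irreducible complex variety lie on an irreducible curve in it [13, §6]. Choose such a curve through $w'$ and $w''$, and let $Y$ be its smooth projective model.

For small $\sigma\in O$, the vectors $W(\sigma)w'$ and $W(\sigma)w''$ remain independent. Thus $w\mapsto[W(\sigma)w]$ is a nonconstant rational map of the curve into $\mathcal E_{S(\sigma,0)}$. It extends to a holomorphic map on $Y$. Since $D_\sigma S(0)\ne0$, the values $S(\sigma,0)$ for these $\sigma$ fill an interval. Hence $Y$ maps onto uncountably many nonisomorphic elliptic curves, contrary to Lemma 5. □

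**Corollary 1.** Let $m\ge4$. Consider the least number of auxiliary variables that suffices for a critically regular $C^2$ formulation at the minimizer, for every convex semialgebraic body in $R^m$ and almost every linear objective. If strict complementarity is required, this number equals $\lfloor(m-1)^2/4\rfloor$. Otherwise it lies between $\lfloor(m-2)^2/4\rfloor$ and $\lfloor(m-1)^2/4\rfloor$.

**Proof.** Apply Theorem 1, and Theorem 2 with $k=\lfloor(m-1)/2\rfloor$ in (a) and $k=\lfloor(m-2)/2\rfloor$ in (b). □

**Corollary 2.** There is a set in $R^4$, given by convex inequalities of degree at most two with a Slater point, that has the following property. For a nonempty open set of linear objectives, no $C^2$ description of it in the original variables satisfies CRC, CRCQ or RCRCQ at the minimizer.

**Proof.** If $e=0$, then $D\pi(0)$ is invertible and the cone in Lemma 1(c) is a subspace. This is compatible with the vector $\sigma^0$ only if $I_\#=\varnothing$. Thus a critically regular description would be strictly complementary, contrary to Theorem 2(a) with $m=4$, $k=1$. At a minimizer, CRCQ [6] and RCRCQ [12] imply CRC [11]. □

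## 4 Conclusions

With formulations understood as in Definition 2, the second-order theorem of [11] can be applied to every convex semialgebraic body at the minimizer of almost every linear objective. It then applies there to any $C^2$ objective with the same gradient. The formulation constructed for this purpose is local and need not be polynomial.

The worst-case cost is $m^2/4-O(m)$ auxiliary variables. Under strict complementarity the number is exact and is attained by convex quadratic constraints. Without it, the bounds $k(m-k-2)$ and $k(m-k-1)$ differ by $k$, and we have not closed this gap. For nonconvex polynomial problems, critical regularity may be unattainable in every dimension even though SSONC holds.

## References

[1] R. Andreani, C.E. Echagüe, M.L. Schuverdt, Constant-rank condition and second-order constraint qualification, J. Optim. Theory Appl. 146 (2010), pp. 255–266.

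[2] R. Andreani, G. Haeser, M. da Rosa, T.P. Silveira, Directional rank conditions and multiplier-independent second-order optimality in nonlinear programming, arXiv:2612.11373 (2026).

[3] M. Benko, H. Gfrerer, J.V. Outrata, Calculus for directional limiting normal cones and subdifferentials, Set-Valued Var. Anal. 27 (2019), pp. 713–745.

[4] J. Bochnak, M. Coste, M.-F. Roy, Real Algebraic Geometry, Springer, Berlin, 1998.

[5] J. Bolte, A. Daniilidis, A.S. Lewis, Generic optimality conditions for semialgebraic convex programs, Math. Oper. Res. 36 (2011), pp. 55–70.

[6] R. Janin, Directional derivative of the marginal function in nonlinear programming, Math. Programming Study 21 (1984), pp. 110–126.

[7] P. Griffiths, J. Harris, Principles of Algebraic Geometry, Wiley, New York, 1978.

[8] R. Hartshorne, Algebraic Geometry, Springer, New York, 1977.

[9] E. Levin, J. Kileel, N. Boumal, The effect of smooth parametrizations on nonconvex optimization landscapes, arXiv:2207.03512.

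[10] S. Lu, Implications of the constant rank constraint qualification, Math. Program. 126 (2011), pp. 365–392.

[11] L. Minchenko, A. Leschov, Strong second order necessary optimality conditions, in the proceedings volume ISBN 978-1-61804-275-0.

[12] L. Minchenko, S. Stakhovski, Parametric nonlinear programming problems under the relaxed constant rank condition, SIAM J. Optim. 21 (2011), pp. 314–332.

[13] D. Mumford, Abelian Varieties, Oxford University Press, London, 1970.

[14] A. Parusiński, L. Păunescu, Arc-wise analytic stratification, Whitney fibering conjecture and Zariski equisingularity, Adv. Math. 309 (2017), pp. 254–305.

[15] W. Pawłucki, Le théorème de Puiseux pour une application sous-analytique, Bull. Polish Acad. Sci. Math. 32 (1984), pp. 555–560.

[16] C. Scheiderer, Spectrahedral shadows, SIAM J. Appl. Algebra Geom. 2 (2018), pp. 26–44.

[17] J.-L. Verdier, Stratifications de Whitney et théorème de Bertini–Sard, Invent. Math. 36 (1976), pp. 295–312.

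[18] H. Whitney, Local properties of analytic varieties, in Differential and Combinatorial Topology, Princeton University Press, Princeton, 1965, pp. 205–244.
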